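# THE NUMBER OF BRANCHES NEEDED FOR APPROXIMATE B-STATIONARITY IS BOUNDED IN TERMS OF THE MULTIPLIER SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-stationarity for a mathematical program with complementarity constraints (MPCC) is a condition on exponentially many branches. We show that its approximate version can be tested on $2^{O(D+1)}$ uniformly random branches, where $D$ is an effective dimension of the set of approximate multipliers. This needs no constraint qualification, and the number of complementarity constraints does not enter. At a resolution determined by the conditioning of the constraints, $D$ is at most the rank deficiency of the active gradients. Under MPCC-MFCQ with constant $\kappa$, it is also $O(\kappa^2\varepsilon^{-2}\log(m+1))$ for tolerance $\varepsilon$ and $m$ inequality constraints. Assuming uniform MPCC-MFCQ, Lipschitz derivatives, an objective bounded below and a feasible starting point, we obtain a randomized method that finds an approximately B-stationary point with $2^{O(D+1)}\varepsilon^{-2}$ convex subproblems, up to logarithms and problem constants. For the testing problem, both exponents have optimal order unless the randomized exponential time hypothesis fails.

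**Key Words:** Complementarity constraints, B-stationarity, Constraint qualification, Random sampling, Worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C30, 90C33, 90C60

## 1 Introduction

The subject of this paper is the *mathematical program with complementarity constraints* (MPCC)

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_j(x)\le 0 && \forall j=1,\dots,m,\\
& h_j(x)=0 && \forall j=1,\dots,p,\\
& G_i(x)\ge 0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0 && \forall i=1,\dots,l,
\end{aligned}\tag{1}
$$

with continuously differentiable functions on $\mathbb R^n$. Deciding for each $i$ which of $G_i,H_i$ has to vanish produces an ordinary nonlinear program, called a *branch*. A feasible point is *B-stationary* if it is a KKT point of every branch that contains it [19]. With $b$ biactive pairs, that is, pairs with $G_i(x)=H_i(x)=0$, there are $2^b$ such branches.

Relaxation methods avoid this enumeration and accept a weaker conclusion. The schemes of Scholtes [20] and of Lin and Fukushima [14] yield C-stationary points. The scheme of Kanzow and Schwartz [11] yields M-stationary points if its subproblems are solved exactly, cf. [12]. Both concepts allow first-order descent directions.

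Hoheisel, Kanzow and Schwartz [8] proved that the Lin-Fukushima method needs only MPCC-MFCQ instead of MPCC-LICQ, and they stressed how different these two conditions are. Under MPCC-LICQ the multiplier is unique, and its signs decide B-stationarity. Under MPCC-MFCQ there is a bounded set of multipliers, and different branches may require different elements of it. We ask how much this nonuniqueness costs if one wants B-stationarity.

Known methods for B-stationarity either exclude this situation or allow exponential work. Kirches et al. [13] treat bound-constrained problems. Birgin and Martínez [2] assume MPCC-LICQ and show that their method can fail under MPCC-MFCQ. Nurkanović and Leyffer [15] do work under MPCC-MFCQ, but their certificate requires the global solution of a linear program with complementarity constraints.

Closest to our approach, Hu, Liu, Zeng and Zhang [9] sample branches uniformly at random for problems with affine constraints. A similar randomization for difference-of-convex programs appears in [16]. The analysis in [9] uses the lower bound $2^{-l}$ for the probability of drawing a useful branch and gives almost sure convergence. Complexity bounds are available for weaker stationarity concepts [22], and hardness results for testing stationarity of piecewise affine functions can be found in [21, 23].

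We show that useful branches are far more frequent when the multiplier set is small. Let the derivatives be scaled to norm at most one. Suppose that the biactive components of the multipliers with residual at most $\varepsilon$ lie within distance $\delta$ of $N$ affine subspaces of dimension $r$, and put $D=r+\log_2N$. Our results are the following.

- If some branch has a descent direction of slope at least $\varepsilon+32\delta$, then a uniformly random branch has one of slope greater than $\varepsilon$ with probability at least $2^{-154(D+1)}$ (Theorem 3.3). No constraint qualification is needed.
- Let the active gradients have rank deficiency $r$ and smallest nonzero singular value at least $1/\kappa$. Then $2^{O(r+1)}$ random branches determine the steepest slope up to the factor $65\kappa$. Under MPCC-MFCQ with constant $\kappa$, and for any deficiency, a slope $\sigma$ is detected with $O\big((m+1)^{O(\kappa^4/\sigma^2)}\big)$ branches (Corollary 3.4).
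- Under uniform MPCC-MFCQ and standard smoothness and boundedness assumptions, a method started at a feasible point finds, with high probability, an approximate KKT point of all nearby branches. For fixed accuracy and fixed constants, the number of convex subproblems is polynomial in $m$ and independent of $n,p,l$. For bounded deficiency it is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ (Theorem 4.4).
- For the testing problem, the exponents $r$ and $1/\sigma^2$ cannot be improved by any algorithm, unless the randomized exponential time hypothesis fails (Theorem 5.1).

To our knowledge, these are the first bounds for approximate B-stationarity beyond MPCC-LICQ that do not depend on the number of biactive pairs. The central lemma exposes a random set in two rounds, a device known as sprinkling [1]. Completing a random sample by a few further elements is also the idea behind Clarkson's algorithm [4] and the work of Park and Pham on selector processes [17]. Here the completing set is supplied by the convexity of the multiplier set.

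Section 2 introduces the dimension of the multiplier set and estimates it. Section 3 contains the sampling theorem, Section 4 the algorithm and its analysis, and Section 5 the lower bounds.

As to notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $y^+$ is the componentwise positive part, and $\mathbf 1$ is the vector of ones. The polar of a cone $C$ is $C^\circ=\{w\mid w^Tz\le0\ \forall z\in C\}$.

## 2 Preliminaries

Put $c:=(h,G,H)$. For $w\in\mathbb R^{p+2l}$, let $w_i\in\mathbb R^2$ consist of the two components belonging to the $i$-th pair, and let $w_B:=(w_i)_{i\in B}$. In particular, $c_i=(G_i,H_i)$. For $\beta\in\{0,1\}^l$, define

$$
C^0:=\mathbb R_+\times\{0\},\qquad C^1:=\{0\}\times\mathbb R_+,\qquad \Gamma_\beta:=\{0\}^p\times\prod_{i=1}^l C^{\beta_i}.
$$

The branch NLP($\beta$) is the problem of minimizing $f$ subject to $g(x)\le0$ and $c(x)\in\Gamma_\beta$. We write

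$$
A_x(\lambda,w):=g'(x)^T\lambda+c'(x)^Tw,\qquad \nabla\mathcal L(x,\lambda,w):=\nabla f(x)+A_x(\lambda,w).
$$

At all points under consideration, the data are assumed to be scaled so that

$$
\|\nabla f(x)\|\le1,\qquad \|\nabla g_j(x)\|\le1\quad(j=1,\dots,m),\qquad\|c'(x)\|\le1.\tag{2}
$$

For $\rho\ge0$, the *$\rho$-active* functions at $x$ are all $h_j$, the $g_j$ with $g_j(x)\ge-\rho$, the $G_i$ with $G_i(x)\le\rho$, and the $H_i$ with $H_i(x)\le\rho$. A vector $(\lambda,w)$ is *$\rho$-supported* if its components for all other functions vanish. We put

$$
I_{00}^\rho(x):=\{i\mid G_i(x)\le\rho,\ H_i(x)\le\rho\}.
$$

For feasible $x$ and $\rho=0$, this is the biactive set $I_{00}$. The branches containing $x$ then differ exactly in the entries $\beta_i$ with $i\in I_{00}$.

**Definition 2.1** *Let $x$ be feasible for NLP($\beta$), and let $T_\beta(x)$ be the linearized cone of this program at $x$. The* slope *of the branch is*

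$$
s_\beta(x):=\max\{-\nabla f(x)^Td\mid d\in T_\beta(x),\ \|d\|\le1\}.
$$

*We denote by $s(x)$ the largest slope of a branch containing $x$. The point $x$ is* B-stationary *if $s(x)=0$.*

B-stationarity implies M-stationarity [6] and hence C-stationarity. Since $s_\beta(x)$ is the distance from $-\nabla f(x)$ to $T_\beta(x)^\circ$, Farkas' lemma gives

$$
s_\beta(x)=\min\big\{\|\nabla\mathcal L(x,\lambda,w)\|\ \big|\ (\lambda,w)\text{ is }0\text{-supported},\ \lambda\ge0,\ w_i\in(C^{\beta_i})^\circ\ (i\in I_{00})\big\}.\tag{3}
$$

We need quantitative versions of the usual constraint qualifications.

**Definition 2.2** *Let $\kappa\ge1$ and $\rho\ge0$.*

*(a)* MPCC-MFCQ$(\kappa,\rho)$ *holds at $x$ if*

$$
\|\lambda\|_1+\|w\|\le\kappa\|A_x(\lambda,w)\|\tag{4}
$$

*for all $\rho$-supported $(\lambda,w)$ with $\lambda\ge0$.*

*(b) The* $(\kappa,\rho)$-deficiency *at $x$ is the least dimension of a linear subspace $V$ such that*

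$$
\operatorname{dist}\big((\lambda,w),V\big)\le\kappa\|A_x(\lambda,w)\|
$$

*for all $\rho$-supported $(\lambda,w)$.*

At a feasible point, MPCC-MFCQ means positive-linear independence of the active gradients, cf. [8]. It is therefore equivalent to MPCC-MFCQ$(\kappa,0)$ for some $\kappa$.

If $1/\kappa$ is at most the smallest nonzero singular value of the matrix of active gradients, then the $(\kappa,0)$-deficiency is the number of these gradients minus their rank. Deficiency zero corresponds to MPCC-LICQ.

The following example shows that, already for deficiency one, even local minimizers of the Lin-Fukushima relaxation need not lead to B-stationarity.

**Example 2.3** Consider

$$
\min x_3\quad\text{s.t.}\quad x_3\ge-x_1-2x_2,\quad x_3\ge-2x_1-x_2,\quad x_1,x_2\ge0,\quad x_1x_2=0.
$$

MPCC-MFCQ holds at the origin, and $(1,0,-1)$ is a feasible descent direction there. The relaxation from [14] replaces the complementarity conditions by $x_1x_2\le t^2$ and $(x_1+t)(x_2+t)\ge t^2$.

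Put $a=(x_1+x_2)/2$ and $b=(x_1-x_2)/2$. Feasible points of the relaxation satisfy $a\le t+b^2/(2t)$, and hence

$$
x_3\ge-3a+|b|\ge-3t+|b|-\frac{3b^2}{2t}.
$$

Thus $(t,t,-3t)$ is a local minimizer for every $t>0$, and these points converge to the origin.

We now define the quantity that will replace $|I_{00}|$.

**Definition 2.4** *(a) An* $\varepsilon$-multiplier *at $x$ (for a given $\rho$) is a $\rho$-supported vector $(\lambda,w)$ with $\lambda\ge0$ and $\|\nabla\mathcal L(x,\lambda,w)\|\le\varepsilon$. We denote by $\Lambda_\rho(x,\varepsilon)$ the convex set of the components $w_{I_{00}^\rho(x)}$ of all $\varepsilon$-multipliers.*

*(b) Let $\Lambda$ be a subset of a Euclidean space and $\delta>0$. Then $\dim_\delta\Lambda$ is the least value of $r+\log_2N$ such that every point of $\Lambda$ has distance at most $\delta$ from a fixed union of $N\ge1$ affine subspaces of dimension at most $r$.*

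Thus $\dim_\delta\Lambda$ is bounded both by the ordinary dimension and by the logarithm of the covering number at radius $\delta$. It does not increase when we pass to subsets or delete coordinates.

**Proposition 2.5** *Let $\varepsilon>0$.*

*(a) If the $(\kappa,\rho)$-deficiency at $x$ is at most $r$, then $\dim_{2\kappa\varepsilon}\Lambda_\rho(x,\varepsilon)\le r$.*

*(b) If MPCC-MFCQ$(\kappa,\rho)$ holds at $x$, then*

$$
\dim_{2\kappa\varepsilon}\Lambda_\rho(x,\varepsilon)\le\big\lceil\kappa^2(1+1/\varepsilon)^2\big\rceil\log_2(m+1).
$$

**Proof.** We may assume that an $\varepsilon$-multiplier $(\bar\lambda,\bar w)$ exists.

(a) Every $\varepsilon$-multiplier satisfies $\|A_x(\lambda-\bar\lambda,w-\bar w)\|\le2\varepsilon$. It therefore lies within $2\kappa\varepsilon$ of $(\bar\lambda,\bar w)+V$.

(b) We use Maurey's argument [18]. Put $R:=\kappa(1+\varepsilon)$ and $k:=\lceil R^2/\varepsilon^2\rceil$, and let $(\lambda,w)$ be an $\varepsilon$-multiplier. By (2) and (4), $\|\lambda\|_1\le R$. Hence $g'(x)^T\lambda$ is the mean of a random vector with values in

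$$
\{0,R\nabla g_1(x),\dots,R\nabla g_m(x)\}.
$$

The average of $k$ independent copies has expected squared distance at most $R^2/k\le\varepsilon^2$ from this mean. So one of the at most $(m+1)^k$ possible averages, say $b$, satisfies $\|g'(x)^T\lambda-b\|\le\varepsilon$. It follows that

$$
\|\nabla f(x)+b+c'(x)^Tw\|\le2\varepsilon.
$$

Let $w^b$ minimize the left-hand side over all $\rho$-supported $w$. Pythagoras' theorem gives $\|c'(x)^T(w-w^b)\|\le2\varepsilon$, and (4) with $\lambda=0$ yields $\|w-w^b\|\le2\kappa\varepsilon$. The points $w^b$ provide the required affine subspaces, of dimension zero. □

## 3 The Random Branch Scheme

We begin with a statement about convex cones. Its bound does not depend on the dimension $k$ of the surrounding space.

**Lemma 3.1** *Let $K\subseteq\mathbb R^k$ be a closed convex cone with $\mathbf 1^Ty\ge0$ for all $y\in K$. Suppose that*

$$
K_1:=\{y\in K\mid\|y^+\|_1=1\}
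$$

*is covered by $N\ge1$ sets of $\ell_1$-diameter at most $1/8$. Let $S$ be a uniformly random subset of $\{1,\dots,k\}$. Then, with probability at least $\frac12(2N)^{-17}$, the following implication holds:*

$$
y\in K,\quad y_i\le0\ (i\in S)\quad\Longrightarrow\quad\mathbf 1^Ty=0.\tag{5}
$$

**Proof.** Generate $S$ as $S_1\cup S_2$, where each index belongs to $S_1$ with probability $1/3$ and to $S_2$ with probability $1/4$, all independently. Since $\frac23\cdot\frac34=\frac12$, the set $S$ is uniform. Put $R:=12\ln(2N)$.

Call $y\in K_1$ *flat* if $y_i\le1/R$ for all $i$. From each covering set that contains a flat vector, select one such vector $\hat y$. The sum $\sum_{i\in S_1}\hat y_i^+$ has mean $1/3$, and $\sum_i(\hat y_i^+)^2\le1/R$. Hoeffding's inequality [7] gives

$$
\mathbb P\Big(\sum_{i\in S_1}\hat y_i^+\le\tfrac18\Big)\le\exp\Big(-2\big(\tfrac5{24}\big)^2R\Big)\le\frac1{2N}.
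$$

With probability at least $1/2$, the sum therefore exceeds $1/8$ for all selected vectors. By the diameter bound, every flat vector then has a positive entry in $S_1$. Fix such an outcome $S_1$.

Consider the closed set

$$
W:=\{y\in K\mid y_i\le0\ (i\in S_1),\ \ y_i\le1\ (i=1,\dots,k)\},
$$

which contains $0$. Every $y\in W$ satisfies $\|y^+\|_1<R$, since otherwise $y/\|y^+\|_1$ would be flat without a positive entry in $S_1$. From $\mathbf 1^Ty\ge0$ we get $\|y\|_1<2R$, so $W$ is compact.

Let $y^*$ maximize $\mathbf 1^Ty$ over $W$, and put

$$
T:=\{i\mid y_i^*=1\}.
$$

Then $|T|\le\|(y^*)^+\|_1<R$. If $y\in K$ is nonpositive on $S_1\cup T$, then $y^*+ty\in W$ for small $t>0$, because $K$ is a convex cone. The maximality of $y^*$ gives $\mathbf 1^Ty\le0$. Hence (5) holds whenever $T\subseteq S_2$.

The set $T$ depends only on $S_1$. The event $T\subseteq S_2$ thus has conditional probability $4^{-|T|}\ge4^{-R}\ge(2N)^{-17}$. □

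The next result translates this lemma into a statement about branches. It holds for arbitrary pairs of cones.

**Proposition 3.2** *For each $i$ in a finite set $B$, let $C_i^0,C_i^1\subseteq\mathbb R^{n_i}$ be closed convex cones, and put $C_\beta:=\prod_{i\in B}C_i^{\beta_i}$. Let $\Lambda\subseteq\prod_{i\in B}\mathbb R^{n_i}$ be convex with $\dim_\delta\Lambda\le D$. Suppose that there are $\beta^*$ and $z\in C_{\beta^*}$ with*

$$
w^Tz>0\quad\text{and}\quad w^Tz\ge32\,\delta\,\|z\|\qquad\forall w\in\Lambda.
$$

*Then a uniformly random $\beta\in\{0,1\}^B$ satisfies*

$$
\mathbb P\big(\Lambda\cap C_\beta^\circ=\emptyset\big)\ge2^{-154(D+1)}.
$$

**Proof.** We may assume $\Lambda\ne\emptyset$. Define a linear map $Z$ into $\mathbb R^B$ by $(Zw)_i:=w_i^Tz_i$. Then

$$
\mathbf 1^TZw=w^Tz,\qquad\|Zw\|_1\le\|w\|\,\|z\|.
$$

Let $K$ be the closure of $\{tZw\mid t\ge0,\ w\in\Lambda\}$. This is a closed convex cone on which $\mathbf 1^Ty\ge0$.

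Choose $N_0$ affine subspaces of dimension at most $r$ as in Definition 2.4, with $r+\log_2N_0\le D$. Their images under $Z$ span linear subspaces $V_1,\dots,V_{N_0}$ of dimension at most $r+1$. For $y=Zw$ with $w\in\Lambda$, the $\ell_1$-distance to one of them is at most $\delta\|z\|\le\mathbf 1^Ty/32$. Hence

$$
\min_j\operatorname{dist}_{\ell_1}(y,V_j)\le\tfrac1{32}\|y^+\|_1.
$$

By homogeneity and continuity, this inequality holds on all of $K$.

Every $y\in K_1$ has $\|y\|_1\le2$. It therefore lies within $1/32$ of a point of some $V_j$ with $\ell_1$-norm at most $3$. By the usual volume argument, the ball of radius $3$ in $(V_j,\|\cdot\|_1)$ is covered by at most $193^{r+1}$ balls of radius $1/32$. Thus $K_1$ is covered by $N:=N_0\,193^{r+1}$ balls of radius $1/16$, and $2N\le2^{8D+9}$.

The set $S:=\{i\in B\mid\beta_i=\beta_i^*\}$ is uniformly distributed. By Lemma 3.1, it satisfies (5) with probability at least

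$$
2^{-1-17(8D+9)}\ge2^{-154(D+1)}.
$$

If $w\in\Lambda\cap C_\beta^\circ$, then $w_i^Tz_i\le0$ for all $i\in S$, while $\mathbf 1^TZw>0$. This is excluded by (5). □

We can now state the sampling theorem for (1).

**Theorem 3.3** *Let $x$ be feasible for (1) and satisfy (2). Let $\varepsilon,\delta>0$ and $D:=\dim_\delta\Lambda_0(x,\varepsilon)$. If $s(x)\ge\varepsilon+32\delta$, then a branch $\beta$ drawn uniformly from those containing $x$ satisfies*

$$
\mathbb P\big(s_\beta(x)>\varepsilon\big)\ge2^{-154(D+1)}.
$$

**Proof.** Choose $\beta^*$ and $d\in T_{\beta^*}(x)$ with $\|d\|\le1$ and $\nabla f(x)^Td=-s(x)$. Put $B:=I_{00}$ and $z:=(c'(x)d)_B$. Then $\|z\|\le1$ and $z_i\in C^{\beta_i^*}$ for $i\in B$.

Let $(\lambda,w)$ be an $\varepsilon$-multiplier. We have $\lambda^Tg'(x)d\le0$. Outside the biactive pairs, $c'(x)d$ vanishes in the active components and $w$ vanishes in the inactive ones. Consequently,

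$$
-\varepsilon\le\nabla\mathcal L(x,\lambda,w)^Td\le-s(x)+w_B^Tz,
$$

and so $w_B^Tz\ge32\delta$. Proposition 3.2 therefore applies to $\Lambda_0(x,\varepsilon)$. By (3), every branch with $s_\beta(x)\le\varepsilon$ satisfies $\Lambda_0(x,\varepsilon)\cap C_\beta^\circ\ne\emptyset$, which proves the claim. □

**Corollary 3.4** *Let $x$ be feasible and satisfy (2), and let $\beta$ be drawn uniformly from the branches containing $x$.*

*(a) If the $(\kappa,0)$-deficiency at $x$ is at most $r$ and $s(x)>0$, then*

$$
\mathbb P\Big(s_\beta(x)>\frac{s(x)}{65\kappa}\Big)\ge2^{-154(r+1)}.
$$

*(b) If MPCC-MFCQ$(\kappa,0)$ holds at $x$ and $s(x)\ge\sigma>0$, then, with an absolute constant $C$,*

$$
\mathbb P\Big(s_\beta(x)>\frac{\sigma}{65\kappa}\Big)\ge2^{-154}\,(m+1)^{-C\kappa^4/\sigma^2}.
$$

**Proof.** In case (a), put $\sigma:=s(x)$. In both cases $\sigma\le1$ by (2). With $\varepsilon:=\sigma/(65\kappa)$ and $\delta:=2\kappa\varepsilon$, we have $\varepsilon+32\delta\le\sigma$. Now combine Theorem 3.3 with Proposition 2.5. □

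**Remark 3.5** (a) The exponential dependence on $r$ is necessary. Minimize $\zeta$ subject to $\zeta\ge-u_i$ for $i=1,\dots,r+1$, with complementary $u,v\in\mathbb R_+^{r+1}$. The rank deficiency at the origin is $r$, and only one of the $2^{r+1}$ branches has positive slope.

(b) If one asks only for $s_\beta(x)>0$, the bound $2^{-(r+1)}$ follows from Helly's theorem applied to the exact multipliers. That argument gives no control of the slope, which a complexity bound requires. It also gives nothing when $r$ is large, as is allowed in Corollary 3.4(b).

## 4 Convergence Result

We now use random branches in a descent method for the nonlinear problem. Its iterates need not be feasible, and it has to take nearly biactive pairs into account. Infeasibility is measured by

$$
\theta_\beta(x):=\max\{g_1(x),\dots,g_m(x),\operatorname{dist}(c(x),\Gamma_\beta)\},\qquad\theta(x):=\min_\beta\theta_\beta(x).
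$$

Let $\beta(x)$ be a branch minimizing $\operatorname{dist}(c(x),\Gamma_\beta)$. It can be found pair by pair, and $\theta(x)=\theta_{\beta(x)}(x)$.

We call $x$ a *$\tau$-KKT point* of NLP($\beta$) if there are $\lambda\ge0$ and $w\in\Gamma_\beta^\circ$ with

$$
\max\big\{\|\nabla\mathcal L(x,\lambda,w)\|,\ \theta_\beta(x),\ |\lambda^Tg(x)+w^Tc(x)|\big\}\le\tau.
$$

For $\tau=0$, these are the KKT conditions.

**Assumption 4.1** *A feasible point $x^0$ and constants $\rho\in(0,1]$, $\kappa\ge1$, $L\ge0$ and $f_{\rm low}$ are given such that the following holds at every point $x$ of*

$$
U:=\{x\mid\theta(x)\le\rho,\ f(x)\le f(x^0)\}.
$$

*(a) The scaling (2) holds at $x$. On the closed ball of radius $\rho$ around $x$, we have $f\ge f_{\rm low}$, and $\nabla f$, all $\nabla g_j$ and $c'$ are Lipschitz continuous with constant $L$.*

*(b) MPCC-MFCQ$(\kappa,\rho)$ holds at $x$.*

Such constants exist, after scaling, if the derivatives are locally Lipschitz, $U$ is bounded for some $\rho>0$, and MPCC-MFCQ holds at all feasible points with $f(x)\le f(x^0)$. Part (a) follows by compactness. If (b) failed for all $\kappa=k$ and $\rho=1/k$, then normalized violating vectors would accumulate at a nontrivial positive-linear dependence among the active gradients of such a feasible point.

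Let $\varepsilon\le1$ be a power of $1/2$, and put

$$
\pi:=\max\Big\{10\kappa,\frac{f(x^0)-f_{\rm low}}\rho\Big\},\qquad M:=\max\Big\{(1+\pi)L,\frac1\rho\Big\},\qquad\Sigma:=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}.
$$

Our merit function is $P:=f+\pi\theta$. With each $\sigma\in\Sigma$ we associate the radius $\Delta:=\sigma/M\le\rho$.

Order the pairs by increasing $\|c_i(x)\|$, and let $B(x,\sigma)$ be the longest initial segment $B$ with

$$
\pi\|c_B(x)\|\le\sigma\Delta.\tag{6}
$$

The set $\mathcal B(x,\sigma)$ of *nearby branches* consists of all $\beta$ that agree with $\beta(x)$ outside $B(x,\sigma)$. For feasible $x$, it includes every branch containing $x$.

For $\beta\in\mathcal B(x,\sigma)$, the subproblem is the second-order cone program

$$
\min_{\|d\|\le\Delta}\ f(x)+\nabla f(x)^Td+\pi\max\Big\{\max_j\big(g_j(x)+\nabla g_j(x)^Td\big),\ \operatorname{dist}\big(c(x)+c'(x)d,\Gamma_\beta\big)\Big\}.\tag{7}
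$$

We assume that it is solved exactly, and we denote by $\operatorname{pred}_\beta(x,\sigma)$ the difference between $P(x)$ and its optimal value.

Finally, let $D$ be any number with

$$
\dim_{4\kappa\sigma}\Lambda_\rho(x,2\sigma)\le D\qquad\forall x\in U,\ \sigma\in\Sigma.\tag{8}
$$

By Proposition 2.5, we can always take $D=4\kappa^2\varepsilon^{-2}\log_2(m+1)$. We can take $D=r$ if the $(\kappa,\rho)$-deficiency is at most $r$ on $U$.

**Algorithm 1** Random branch method $(x^0,\varepsilon,\alpha)$

**Require:** the constants above and a failure probability $\alpha\in(0,1)$.

1. Set $x:=x^0$ and
$$
k_{\max}:=1+\Big\lfloor\frac{2M(f(x^0)-f_{\rm low})}{\varepsilon^2}\Big\rfloor,\qquad n_s:=\Big\lceil2^{154(D+1)}\ln\frac{k_{\max}}\alpha\Big\rceil.
$$
2. For each $\sigma\in\Sigma$, draw $n_s$ branches independently and uniformly from $\mathcal B(x,\sigma)$, and solve (7) for each of them.
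3. If some sample has $\operatorname{pred}_\beta(x,\sigma)>\sigma\Delta$, replace $x$ by $x+d$, where $d$ solves its subproblem, and go to Step 2.

**Return:** the final iterate $x$.

The analysis rests on the dual of (7). Put

$$
Y:=\{(\lambda,w)\mid\lambda\ge0,\ \|\lambda\|_1+\|w\|\le\pi\}
$$

and, for given $x$ and $\sigma$,

$$
E(\lambda,w):=\pi\theta(x)-\lambda^Tg(x)-w^Tc(x)+\Delta\|\nabla\mathcal L(x,\lambda,w)\|.
$$

For all vectors $a$ and $b$, the number $\pi\max\{\max_ja_j,\operatorname{dist}(b,\Gamma_\beta)\}$ is the maximum of $\lambda^Ta+w^Tb$ over all $(\lambda,w)\in Y$ with $w\in\Gamma_\beta^\circ$. The minimax theorem thus gives

$$
\operatorname{pred}_\beta(x,\sigma)=\min\{E(\lambda,w)\mid(\lambda,w)\in Y,\ w\in\Gamma_\beta^\circ\}.\tag{9}
$$

With $B:=B(x,\sigma)$, we define the convex set

$$
\mathcal M(x,\sigma):=\big\{(\lambda,w)\in Y\ \big|\ E(\lambda,w)\le\sigma\Delta,\ \ w_i\in(C^{\beta_i(x)})^\circ\ (i\notin B)\big\}.
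$$

**Lemma 4.2** *Let Assumption 4.1 and (8) hold, and let $x\in U$ and $\sigma\in\Sigma$. Then*

$$
\Lambda:=\{w_B\mid(\lambda,w)\in\mathcal M(x,\sigma)\}
$$

*satisfies $\dim_{4\kappa\sigma}\Lambda\le D$. If $\mathcal M(x,\sigma)\ne\emptyset$, then $\pi\theta(x)\le4\sigma\Delta$.*

**Proof.** Let $(\lambda,w)\in\mathcal M(x,\sigma)$ and $t:=\|\lambda\|_1+\|w\|\le\pi$. Let $\iota$ be the sum of the absolute values of those components of $(\lambda,w)$ whose functions are not $\rho$-active. Let $\bar z$ be the projection of $c(x)$ onto $\Gamma_{\beta(x)}$.

By (6), $B\subseteq I_{00}^\rho(x)$. If $G_i(x)>\rho$, then $i\notin B$, and $\theta(x)\le\rho$ forces $\beta_i(x)=0$. The corresponding component of $\bar z$ thus exceeds $\rho$, and that of $w$ is nonpositive. The case $H_i(x)>\rho$ is symmetric. Moreover, $w_i^T\bar z_i\le0$ for all $i\notin B$, and $w_B^T\bar z_B\le\pi\|c_B(x)\|\le\sigma\Delta$. Hence

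$$
\lambda^Tg(x)+w^Tc(x)=\lambda^Tg(x)+w^T(c(x)-\bar z)+w^T\bar z\le t\,\theta(x)-\rho\iota+\sigma\Delta.
$$

Together with $E(\lambda,w)\le\sigma\Delta$ and $\Delta\le\rho$, this yields

$$
(\pi-t)\theta(x)+\Delta\big(\iota+\|\nabla\mathcal L(x,\lambda,w)\|\big)\le2\sigma\Delta.\tag{10}
$$

Setting the components counted by $\iota$ to zero changes $\nabla\mathcal L$ by at most $\iota$ and leaves $w_B$ unchanged. By (10), the result is a $2\sigma$-multiplier. So $\Lambda$ is contained in a coordinate projection of $\Lambda_\rho(x,2\sigma)$, and the first claim follows from (8).

Applying (4) to this $2\sigma$-multiplier gives

$$
t\le\kappa(1+2\sigma)+2\sigma\le5\kappa\le\pi/2.
$$

The second claim now follows from (10). □

**Lemma 4.3** *In the setting of Lemma 4.2, suppose that $\operatorname{pred}_{\beta^*}(x,\sigma)\ge(1+256\kappa)\sigma\Delta$ for some $\beta^*\in\mathcal B(x,\sigma)$. Then a uniformly random $\beta\in\mathcal B(x,\sigma)$ satisfies*

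$$
\mathbb P\big(\operatorname{pred}_\beta(x,\sigma)>\sigma\Delta\big)\ge2^{-154(D+1)}.
$$

**Proof.** Let $d$ solve (7) for $\beta^*$, and let $z$ be the projection of $c(x)+c'(x)d$ onto $\Gamma_{\beta^*}$. The projection acts on each pair separately, so

$$
\|z_B\|\le\|c_B(x)\|+\Delta\le2\Delta.
$$

For $(\lambda,w)\in Y$, the optimal value of (7) for $\beta^*$ is at least

$$
\begin{aligned}
&f(x)+\nabla f(x)^Td+\lambda^T\big(g(x)+g'(x)d\big)+w^T\big(c(x)+c'(x)d-z\big)\\
&\qquad\ge P(x)-E(\lambda,w)-w^Tz.
\end{aligned}
$$

If $(\lambda,w)\in\mathcal M(x,\sigma)$, then $w_i^Tz_i\le0$ for $i\notin B$. Consequently,

$$
w_B^Tz_B\ge w^Tz\ge\operatorname{pred}_{\beta^*}(x,\sigma)-E(\lambda,w)\ge256\kappa\sigma\Delta\ge32\,(4\kappa\sigma)\,\|z_B\|.
$$

Proposition 3.2 therefore applies to the set $\Lambda$ from Lemma 4.2, with $\delta=4\kappa\sigma$. By (9), every $\beta\in\mathcal B(x,\sigma)$ with $\operatorname{pred}_\beta(x,\sigma)\le\sigma\Delta$ satisfies $\Lambda\cap C_\beta^\circ\ne\emptyset$. □

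**Theorem 4.4** *Let Assumption 4.1 and (8) hold. Then Algorithm 1 stops after solving at most*

$$
k_{\max}\Big(1+\log_2\frac1\varepsilon\Big)\Big\lceil2^{154(D+1)}\ln\frac{k_{\max}}\alpha\Big\rceil
$$

*subproblems, and its output $x$ satisfies $\theta(x)\le\varepsilon^2$. With probability at least $1-\alpha$, the following holds simultaneously for all $\sigma\in\Sigma$ and all $\beta\in\mathcal B(x,\sigma)$: the point $x$ is a $258\kappa\sigma$-KKT point of NLP($\beta$) with a multiplier in $Y$.*

*In particular, for fixed $\alpha,\kappa,\rho,L$ and $f(x^0)-f_{\rm low}$, suitable choices of $D$ give the following bounds, which are independent of $n,p,l$.*

*(a) The number of subproblems is $O\big((m+1)^{616\kappa^2/\varepsilon^2}\,\varepsilon^{-2}\log^2(2/\varepsilon)\big)$.*

*(b) If the $(\kappa,\rho)$-deficiency is at most $r$ on $U$, it is $O\big(2^{154r}\,\varepsilon^{-2}\log^2(2/\varepsilon)\big)$.*

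**Proof.** Suppose that $x\in U$ with $P(x)\le f(x^0)$, as is true for $x^0$, and that a step $d$ is accepted. Assumption 4.1(a) gives

$$
P(x+d)\le P(x)-\operatorname{pred}_\beta(x,\sigma)+\tfrac12(1+\pi)L\Delta^2<P(x)-\tfrac12\sigma\Delta\le P(x)-\frac{\varepsilon^2}{2M}.
$$

Since $\|d\|\le\rho$, we have $f(x+d)\ge f_{\rm low}$. Hence $\pi\theta(x+d)\le f(x^0)-f_{\rm low}\le\pi\rho$, and $x+d\in U$. By induction, all iterates lie in $U$, and Step 2 is executed at most $k_{\max}$ times. This proves the bound on the number of subproblems.

At termination, the samples for $\sigma=\varepsilon$ have been rejected. So $\mathcal M(x,\varepsilon)\ne\emptyset$ by (9), and Lemma 4.2 gives

$$
\pi\theta(x)\le4\varepsilon^2/M.\tag{11}
$$

In particular, $\theta(x)\le\varepsilon^2$.

Call an iterate *good* if $\operatorname{pred}_\beta(x,\sigma)<(1+256\kappa)\sigma\Delta$ for all $\sigma\in\Sigma$ and $\beta\in\mathcal B(x,\sigma)$. By Lemma 4.3, the conditional probability of stopping at an iterate that is not good is at most

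$$
\big(1-2^{-154(D+1)}\big)^{n_s}\le\alpha/k_{\max}.
$$

The output is therefore good with probability at least $1-\alpha$.

Let the output be good, and fix $\sigma\in\Sigma$ and $\beta\in\mathcal B(x,\sigma)$. By (9), there is $(\lambda,w)\in Y$ with $w\in\Gamma_\beta^\circ$ and $E(\lambda,w)\le(1+256\kappa)\sigma\Delta$. From $\theta_\beta(x)\le\theta(x)+\|c_B(x)\|$, (6) and (11), we obtain

$$
\lambda^Tg(x)+w^Tc(x)\le\pi\theta_\beta(x)\le\pi\theta(x)+\sigma\Delta\le5\sigma\Delta.
$$

Inserting the bound $\pi\theta(x)+\sigma\Delta$ into the definition of $E$ gives

$$
\|\nabla\mathcal L(x,\lambda,w)\|\le(2+256\kappa)\sigma.
$$

Furthermore,

$$
\lambda^Tg(x)+w^Tc(x)\ge-E(\lambda,w)\ge-257\kappa\sigma\Delta.
$$

Since $\Delta\le1$, the point $x$ is a $258\kappa\sigma$-KKT point of NLP($\beta$).

Statements (a) and (b) follow from the two choices of $D$ given after (8). □

The levels $\sigma>\varepsilon$ are included so that the guarantee passes to the limit, even when pairs become biactive only there.

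**Corollary 4.5** *Let Assumption 4.1 hold. Let $x^k$ be the output of Algorithm 1 for parameters $\varepsilon_k\downarrow0$ and $\alpha_k$ with $\sum_k\alpha_k<\infty$, where $D$ satisfies (8) in each run. Then, almost surely, every accumulation point of $\{x^k\}$ is B-stationary for (1).*

**Proof.** By the Borel-Cantelli lemma, the conclusion of Theorem 4.4 holds almost surely for all large $k$. Consider such an outcome, and let $x^k\to x^*$ along a subsequence. Then $\theta(x^*)=0$, so $x^*$ is feasible.

Fix a branch $\beta$ containing $x^*$ and a number $\sigma=2^{-j}$. For large $k$, the pairs that are biactive at $x^*$ come first in the ordering at $x^k$ and satisfy (6). On all other pairs, $\beta(x^k)$ agrees with $\beta$. Hence $\beta\in\mathcal B(x^k,\sigma)$.

The compact set $Y$ does not depend on $k$ or $\sigma$. Letting first $k\to\infty$ and then $j\to\infty$, we see that $x^*$ is a KKT point of NLP($\beta$). □

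## 5 Lower Bounds

Sampling ignores the problem data, so one might expect better exponents from a more refined method. We examine this for the following testing problem.

> **TEST.** Given are an MPCC with affine rational data, for which the origin is feasible and (2) holds, and a rational number $\sigma>0$. It is promised that $s(0)=0$ or $s(0)\ge\sigma$. Decide which is the case.

Whether $s_\beta(0)>0$ can be decided by linear programming. For fixed $\kappa$, Corollary 3.4 thus solves TEST with bounded error in time $2^{O(r)}$ or $(m+1)^{O(1/\sigma^2)}$, respectively, times a polynomial in the input length $\ell$.

The *randomized exponential time hypothesis* states that, for some $a>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{a\nu})$. We use two of its consequences, both obtained by deterministic reductions:

- 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [10].
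- The existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $\varphi(k)\nu^{o(k)}$ for any computable $\varphi$ [3].

**Theorem 5.1** *Assume the randomized exponential time hypothesis, and restrict TEST to instances satisfying MPCC-MFCQ$(5,0)$.*

*(a) No bounded-error algorithm solves it in time $2^{o(r)}\ell^{O(1)}$, where $r$ is the $(5,0)$-deficiency.*

*(b) No bounded-error algorithm solves it in time $\varphi(\sigma)\,\ell^{o(1/\sigma^2)}$ with a computable function $\varphi$.*

**Proof.** Both reductions use problems of the form

$$
\min\zeta\quad\text{s.t.}\quad-\tfrac12\big(\zeta+a_j^T(u,v)\big)\le0\ \ (j=1,\dots,m),\quad u,v\ge0,\quad u^Tv=0,\tag{12}
$$

with $\|a_j\|\le\sqrt3$. The feasible set is a cone, and (2) holds.

Put $b:=A_0(\lambda,w)$ with $\lambda\ge0$. The $\zeta$-component of $b$ gives $\|\lambda\|_1\le2\|b\|$, and the other components give $\|w\|\le(1+\sqrt3)\|b\|$. So (4) holds with $\kappa=5$.

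The vectors $(\lambda,w)$ for which the $(u,v)$-components of $A_0(\lambda,w)$ vanish form a subspace $V$ of dimension $m$. Every $(\lambda,w)$ has distance at most $\|A_0(\lambda,w)\|$ from $V$. Hence $r\le m$.

(a) Given a formula with $m$ clauses and $l$ variables, associate $u_i$ with the $i$-th variable and $v_i$ with its negation. Let $a_j$ be the indicator vector of the literals in clause $j$.

A feasible point with $\zeta<0$ has a positive component among the literals of every clause. By complementarity, it yields a satisfying assignment. Conversely, a satisfying assignment gives a feasible point with $u,v\in\{0,1\}^l$ and $\zeta=-1$. So TEST with $\sigma=1/(l+1)$ decides satisfiability, and $r\le m$ proves the claim.

(b) Let a graph without loops on $\nu\ge2$ vertices and a number $2\le k\le\nu$ be given. Let $q$ be the least perfect square with $q\ge8\ln\nu$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}\le1/\nu$ of $\{0,1\}^q$. We can therefore greedily assign to the vertices codewords in $\{0,1\}^q$ with pairwise distances greater than $q/4$.

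Call a pair of words $(y,y')$ *admissible* if $y$ and $y'$ lie within distance $q/8$ of the codewords of two adjacent vertices, respectively. Each word is this close to at most one codeword. In particular, $(y,y)$ is never admissible.

We use $k$ blocks of $q$ complementary pairs. For a block $e$ and a word $y$, put

$$
\phi_{e,y}(u,v):=\sum_{i:\,y_i=0}u_{e,i}+\sum_{i:\,y_i=1}v_{e,i}.
$$

For all blocks $e<e'$ and all nonadmissible $(y,y')$, include in (12) a constraint with

$$
a_j^T(u,v)=\big(\phi_{e,y}(u,v)+\phi_{e',y'}(u,v)\big)/\sqrt q.
$$

Then $\|a_j\|=\sqrt2$ and $m\le k^24^q$. Since $q=O(\log\nu)$, the construction takes polynomial time.

Suppose that a feasible point has $\zeta<0$. Define $y^e\in\{0,1\}^q$ by $y_i^e=1$ if and only if $u_{e,i}>0$. Complementarity gives $\phi_{e,y^e}(u,v)=0$. All pairs $(y^e,y^{e'})$ with $e<e'$ must therefore be admissible, and the corresponding vertices form a $k$-clique. Without such a clique we thus have $s(0)=0$.

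Conversely, given a $k$-clique, let the blocks of $u$ be its codewords, and put $v:=\mathbf 1-u$. Then $\phi_{e,y}(u,v)$ is the Hamming distance from $y$ to the $e$-th of these codewords. Hence $\zeta=-\sqrt q/8$ is feasible, and

$$
s(0)\ge\frac{\sqrt q/8}{\sqrt{kq+q/64}}\ge\frac1{9\sqrt k}.
$$

With $\sigma=1/(9\lceil\sqrt k\rceil)$, an algorithm as in (b) would decide the clique problem in time $\tilde\varphi(k)\nu^{o(k)}$. □

Our last result shows that a bound on the Euclidean size of the multipliers cannot replace a bound on their dimension. In particular, the $\ell_1$-norm in (4) is essential.

**Proposition 5.2** *There is a fixed $\sigma>0$ for which TEST is NP-hard, even on instances with $\|\lambda\|+\|w\|\le7\|A_0(\lambda,w)\|$ for all $\lambda\ge0$ and all $w$.*

**Proof.** Consider 3-SAT formulas with three distinct variables per clause, in which each variable occurs five times. By [5], there is a rational $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. By taking disjoint copies, we may assume that the number $\nu$ of clauses is a square.

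With $a_j$ as in the proof of Theorem 5.1(a), minimize

$$
f:=\tfrac12\Big((1-\eta/2)\,t-\nu^{-1/2}\sum_{j=1}^\nu z_j\Big)
$$

over $(u,v,z,t)$, subject to complementarity of $u$ and $v$ and to

$$
\tfrac12\big(z_j-a_j^T(u,v)\big)\le0,\qquad\tfrac12\big(z_j-\nu^{-1/2}t\big)\le0\qquad(j=1,\dots,\nu).
$$

The scaling (2) holds. For $b:=A_0(\lambda,w)$ with $\lambda\ge0$, the $z$-components give $\|\lambda\|\le2\|b\|$. The matrix with rows $a_j^T$ has norm at most $\sqrt{15}<4$. Hence $\|w\|\le\|b\|+2\|\lambda\|\le5\|b\|$.

If the formula is satisfiable, take $t=1$ and $z_j=\nu^{-1/2}$, and give the true literals the value $\nu^{-1/2}$. This feasible point has norm less than $2$ and objective value $-\eta/4$. Thus $s(0)\ge\eta/8$.

In the other case, every feasible point has $z_j\le0$ for at least $\eta\nu$ clauses. For $t\ge0$, this gives $\nu^{-1/2}\sum_jz_j\le(1-\eta)t$. For $t<0$, we have $\nu^{-1/2}\sum_jz_j\le t$. In both cases $f\ge0$, so $s(0)=0$. The claim follows with $\sigma=\eta/8$. □

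## 6 Final Remarks

We have bounded the number of branches needed for approximate B-stationarity in terms of the multiplier set. This gives a quantitative meaning to the gap between MPCC-LICQ and MPCC-MFCQ discussed in [8]. For fixed conditioning, a constant number of random branches suffices under the first condition. Under the second, polynomially many suffice for each fixed accuracy, and the degree of the polynomial has optimal order under the randomized exponential time hypothesis.

Some limitations should be kept in mind. The absolute constants were chosen to keep the proofs short and are far too large to serve as practical sample sizes, and we report no numerical tests. The constants $\kappa$ and $1/\rho$ may grow with the problem size in a given application. The lower bounds concern the testing problem, and we do not claim that they hold for the search problem solved by Algorithm 1.

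Proposition 3.2 applies to every product of unions of two convex cones. It is therefore also available for the linearizations of vanishing, switching and or-constraints. We leave open whether the sampling can be derandomized with the same dependence on $D$.
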